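# One-Point Descent Methods of Chebyshev–Halley Type Cannot Attain the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** For convex functions with a Lipschitz continuous $p$th derivative, the optimal dimension-free convergence rate is $k^{-(3p+1)/2}$. It has been proposed that a Chebyshev–Halley iteration reaches this rate for $p=3$ through the choice of its regularization parameter alone. We prove that no descent method of this kind can do so, for any $p\ge1$. The result covers one-point methods, whose steps lie in the span of the derivatives at the current iterate. Their parameters may be chosen with complete knowledge of the objective, so every line search is free. If the iterates stay in the initial level set, the worst-case convergence exponent in high dimension is at most $\frac{3p-1}{2}+\frac{10}{3p+8}$. Under an Armijo-type condition it is at most $\frac{3p-1}{2}+\frac{5}{3p+6}$, which is $13/3$ for $p=3$. Conversely, a one-point method with an exact subspace search has exponent $\frac{3p-1}{2}$, and this is sharp under an additional monotonicity condition on the gradients. A subspace search that remembers earlier derivatives has the optimal exponent. In this model, memory is therefore worth one power of $k$, up to $O(1/p)$.

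**Keywords:** Chebyshev–Halley method; gradient regularization; tensor methods; acceleration; line search; lower complexity bounds

**MSC:** 49M37; 90C25; 90C60; 68Q25

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and its derivative of order $p\ge1$ is Lipschitz continuous.

The basic high-order methods build each step from the derivatives at the current iterate. Cubic regularization [1] converges at the rate $O(k^{-2})$, and its $p$th-order extension [2] at the rate $O(k^{-p})$. Gradient regularization [3–5] obtains these rates for $p=2,3$ by solving linear systems. In practice, the regularization parameter is usually selected by trial steps [5,6].

Accelerated methods also use information from earlier iterations. Estimate sequences give the rate $O(k^{-(p+1)})$ [2,7]. The Monteiro–Svaiter framework [8–10] gives $O(k^{-(3p+1)/2})$, which is optimal in high dimension [11–13].

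Xiao, Zhang and Gao [14] sought the optimal rate without this machinery. They proposed a Chebyshev–Halley method with gradient regularization (CHGR) and stated the rate $O(k^{-5})$ for $p=3$. That statement fails for their parameter rule (see Section 4), but their question remains: could a better rule, or a line search, make such a method optimal? The general lower bounds [11–13] do not exclude this, and for gradient descent the choice of stepsizes alone does improve the classical exponent [15].

The closest negative results concern gradient descent with predetermined stepsizes [16–18] or deterministic adaptive rules [19]. For Newton-type methods, there are sharp examples for particular regularization rules [20] and for nonconvex problems [21]. In these results, the hard function is chosen for a given schedule or rule. To our knowledge, no earlier bound separates non-accelerated high-order methods with an unrestricted line search from optimal methods on convex problems.

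This paper proves such a separation for descent methods of every order. For each accuracy and each of three descent conditions, we construct one function on which *every* one-point sequence satisfying the condition is slow (Theorem 1). Under an Armijo-type condition, the construction also shows that a sequence built from the derivatives at its own iterates can be optimal only if a constant fraction of its steps use memory. Theorems 2 and 3 give upper bounds in the same model, without and with memory. They count exact subspace searches and do not describe closed-form algorithms.

Section 2 defines the class of methods. Section 3 proves the lower and upper bounds. Section 4 applies them to existing methods, and Section 5 summarizes the results and their limits.

## 2. One-Point Descent Methods

All vector norms are Euclidean, and derivatives carry the induced norms.

**Assumption 1.** The function $f$ is convex and $p$ times differentiable, and for some $L_p>0$,

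$$\|\nabla^pf(x)-\nabla^pf(y)\|\le L_p\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n.$$

**Assumption 2.** The level set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.

Let $x^*$ be a minimizer, and write $f^*=f(x^*)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. For a target accuracy $\epsilon>0$, put

$$Q=\frac{L_pD^{p+1}}{\epsilon}.$$

We also use the remainder $R(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0$.

The CHGR step [14] is defined by

$$(\nabla^2f(x_k)+\lambda_kI)s_k^1=-g_k,\qquad (\nabla^2f(x_k)+\lambda_kI)s_k=-g_k-\tfrac12\nabla^3f(x_k)[s_k^1,s_k^1], \tag{2}$$

with $\lambda_k>0$. To describe all steps of this type, we introduce two subspaces:

$$\mathcal T(x)=\operatorname{span}\{\nabla^jf(x)[u_1,\dots,u_{j-1}]:1\le j\le p,\ u_i\in\mathbb R^n\},$$

$$\mathcal S(x)=\bigcap_{r>0}\operatorname{span}\{\nabla f(y):\|y-x\|<r\}.$$

The spans in the second definition stabilize as $r$ decreases. Thus $\nabla f$ maps a neighborhood of $x$ into $\mathcal S(x)$, and every derivative of $\nabla f$ that exists at $x$ takes its values in $\mathcal S(x)$. In particular, $\mathcal T(x)\subseteq\mathcal S(x)$.

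**Definition 1.** A sequence is *admissible* if $s_k\in\mathcal S(x_0)+\dots+\mathcal S(x_k)$ for every $k$. A step is *one-point* if $s_k\in\mathcal S(x_k)$; otherwise it *uses memory*. A one-point sequence has only one-point steps.

The terminology follows Traub [22]. The steps (2) are one-point, since these equations express $\lambda_ks_k^1$ and $\lambda_ks_k$ as elements of $\mathcal S(x_k)$. The same argument covers regularized Newton and Halley steps. It also covers any stationary point of a Taylor model of any order with a regularizer $\lambda\|s\|^r$, where $\lambda>0$ and $r\ge2$. Any scalar multiple of a one-point step is one-point.

Definition 1 does not restrict how a step is selected from its subspace. Rejected trial points are not counted, and the selection may be random or depend on all of $f$.

We consider three descent conditions, each imposed for all $k$.

* **(C1)** $f(x_k)\le f(x_0)$.
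* **(C2)** For a fixed $\sigma\in(0,1)$, at least one of the following holds:
$$f(x_{k+1})\le f(x_k)+\sigma\langle g_k,s_k\rangle,\qquad\text{or}\qquad\langle g_{k+1},s_k\rangle\le0.$$
* **(C3)** Condition (C1) holds and $\langle g_{k+1},g_k-g_{k+1}\rangle\ge0$.

Condition (C1) permits nonmonotone line searches. The first alternative in (C2) is the Armijo condition. The second holds for an exact line search, and it follows from the descent inequality (14) of [14]. In either case,

$$\min\{R(x_k,x_{k+1}),R(x_{k+1},x_k)\}\le\sigma^{-1}\big(f(x_k)-f(x_{k+1})\big), \tag{3}$$

so (C2) implies (C1). The gradient inequality in (C3) holds for exact proximal steps and is equivalent to

$$\|g_{k+1}\|^2+\|g_{k+1}-g_k\|^2\le\|g_k\|^2. \tag{4}$$

The following method will show how sharp the lower bounds are.

**Algorithm 1.** One-point subspace search with gradient regularization.

**Require:** $x_0$, $L_p$ and $D$. For $k=0,1,2,\dots$, while $g_k\ne0$:

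1. Set $J_k=(L_pD^p/\|g_k\|)^{2/(3p-1)}$ and $\lambda_k=2J_k\|g_k\|/D$.
2. For $\mu\ge\lambda_k$, let $x(\mu)$ minimize $f(x)+\frac\mu2\|x-x_k\|^2$ over $x_k+\mathcal T(x_k)$.
3. Let $\mu_k$ be the smallest $\mu\ge\lambda_k$ with $\langle\nabla f(x(\mu)),g_k-\nabla f(x(\mu))\rangle\ge0$.
4. Set $x_{k+1}=x(\mu_k)$.

For $p=3$, the parameter $\lambda_k$ is proportional to $\|g_k\|^{3/4}$. This power lies between the powers $2/3$ and $4/5$ used in [14].

## 3. Convergence Analysis

The lower bounds start from a simple observation. In all directions along which $f$ is locally linear, a step acts as a gradient step with one common stepsize.

**Lemma 1.** Let $X\subset\mathbb R^n$ be finite and let $s\in\sum_{x\in X}\mathcal S(x)$. There is $h\in\mathbb R$ such that $\langle s,v\rangle=-h\theta$ whenever $\langle\nabla f(\cdot),v\rangle$ equals a constant $\theta$ on a neighborhood of $X$.

**Proof.** Such vectors $v$ form a subspace. Choosing a basis gives one neighborhood of $X$ that works for all of them. Write $s=\sum_jc_j\nabla f(z_j)$ with all $z_j$ in this neighborhood, and take $h=-\sum_jc_j$. $\square$

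We also need a smooth maximum that is exactly independent of its small arguments. Fix an integer $m\ge1$, and put $q=\max\{p+2,\lceil\ln(m+1)\rceil\}$ and $t_+=\max\{t,0\}$.

**Lemma 2.** There is a convex function $M\in C^{p+1}(\mathbb R^{m+1})$ with the following properties:

1. $M(z)\ge\max_iz_i$ and $M(z+t\mathbf 1)=M(z)+t$.
2. If $z_i<\max_jz_j-q$, then $\partial_iM=0$ near $z$. If this holds for all indices but one, then $M(z)=\max_jz_j$.
3. $\nabla^pM$ is Lipschitz continuous with a constant depending only on $p$.

**Proof.** Let $\psi(t)=(1+t/q)_+^q$, and define $M(z)$ as the solution $t$ of

$$\sum_i\psi(z_i-t)=1. \tag{5}$$

The left side is strictly decreasing in $t$ where it is positive. It is at least $1$ at $t=\max_iz_i$ and vanishes at $t=\max_iz_i+q$. Hence the solution exists and is unique, and properties 1 and 2 follow. The epigraph of $M$ is the convex set $\{(z,t):\sum_i\psi(z_i-t)\le1\}$.

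At the solution, the numbers $v_i=(1+(z_i-t)/q)_+$ satisfy $\sum_iv_i^q=1$. Therefore $\sum_i\psi'(z_i-t)=\sum_iv_i^{q-1}\ge1$, and the implicit function theorem gives $M\in C^{p+1}$. For $1\le l\le p+1$, Hölder's inequality gives

$$\sum_i|\psi^{(l)}(z_i-t)|\le\sum_iv_i^{q-l}\le(m+1)^{l/q}\le\exp(l).$$

Differentiate (5) $j$ times along a line with unit direction. The coefficient of $t^{(j)}$ is $-\sum_i\psi'(z_i-t)$. The other terms are bounded by the sums above, multiplied by polynomials in $|t'|,\dots,|t^{(j-1)}|$. By induction, $|t^{(j)}|$ is bounded in terms of $j$ alone for $j\le p+1$. This proves property 3. $\square$

We now construct the hard function. Let $B$ be a positive multiple of $32$ with $B^2\ge m^3$, and set

$$a=2q(m+1),\quad\rho=a\sqrt m,\quad\gamma=\frac1{4m^2\rho},\quad\delta=\gamma\rho^2,\quad\Lambda=\frac{\rho^{p+1}}\delta=4m^2\rho^p.$$

The variables are $w_b\in\mathbb R$ and $y_b\in\mathbb R^m$ for $b=1,\dots,B$, so $n=B(m+1)$. Take $x_0=0$ and

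$$f(x)=\sum_{b=1}^B\big(U_b(w_b)+V_b(y_b)\big), \tag{6}$$

where

$$U_b(w)=-\gamma\rho w+(w-b\rho)_+^{p+1}+(-w-3B\rho)_+^{p+1},$$

$$\begin{aligned}V_b(y)={}&-\gamma a\sum_{i=1}^my_i+M\big(0,\ y_1-ab-2q,\ \dots,\ y_m-ab-2qm\big)\\&+\sum_{i=1}^{m-1}\big(|y_{i+1}-y_i|-1\big)_+^{p+1}+\big(|y_m|-3Ba\big)_+^{p+1}.\end{aligned}$$

The argument of $M$ containing $y_i$ is $y_i-ab-2qi$. We call the $(p+1)$th powers *penalties* and write them as $e_\nu(x)^{p+1}$, where each $e_\nu$ is convex and nonnegative. Their total is denoted by $E(x)$. The penalties involving $y_{i+1}-y_i$ are called *links*.

The staggered maximum goes back to Nemirovsky and Yudin [23], and a smoothed version appears in [12]. Chains of powers are used in [2,11]. Here these ingredients play a different role. The linear terms move all blocks according to one clock, and the penalties on the $w_b$ make it costly to advance the clock by more than one unit at once. At time $b$, the maximum in $V_b$ switches on a force that a one-point step cannot separate from the linear drift. For the next $m$ steps, advancing the clock stretches the links.

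**Lemma 3.** The function (6) is convex, and $\nabla^pf$ is Lipschitz continuous with a constant depending only on $p$. Moreover,

$$f(0)=0,\qquad U_b,V_b\ge-\delta(b+1),\qquad f^*\ge-2\delta B^2.$$

On the set $\{f\le0\}$, we have $E(x)\le4\delta B^2$ and $\|x\|\le10B^{3/2}\rho$.

**Proof.** Convexity and $f(0)=0$ follow from Lemma 2. Each nonlinear term has a $p$th derivative with Lipschitz constant at most some $C_p$, and each variable occurs in at most four such terms. Let a subscript $j$ denote restriction to the variables of the $j$th nonlinear term. By the Cauchy–Schwarz inequality,

$$\big|(\nabla^pf(x)-\nabla^pf(x'))[u]^p\big|\le C_p\sum_j\|(x-x')_j\|\,\|u_j\|^p\le2^{p+1}C_p\|x-x'\|\,\|u\|^p.$$

Since $\gamma\rho\le\frac12$ and $\rho\ge1$,

$$-\gamma\rho w+\tfrac12(w-b\rho)_+^{p+1}\ge-\gamma\rho(b\rho+1)\ge-\delta(b+1).$$

In $V_b$, we have $M\ge0$ and $y_i\le a(b+1)+M$. Since $\gamma am\le1$ and $\gamma a^2m=\delta$, the first two terms of $V_b$ sum to at least $-\delta(b+1)$. Hence

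$$f\ge\tfrac12E-\delta B(B+3)\ge\tfrac12E-2\delta B^2,$$

which gives the bounds on $f^*$ and $E$.

Now let $f(x)\le0$. Then $E\le\rho B^2/m^2$, so every $e_\nu$ is at most $B\rho$ and $|w_b|\le4B\rho$. Let $t_b$ be the sum of the $m$ values $e_\nu$ belonging to $V_b$. Then $|y_{b,i}|\le4Ba+t_b$. Using $e_\nu^2\le\rho^2+e_\nu^{p+1}/\rho^{p-1}$, we obtain

$$m\sum_bt_b^2\le m^2\big(Bm\rho^2+E/\rho^{p-1}\big)\le m^3B\rho^2+B^2\rho^2\le2B^3\rho^2.$$

Thus $\|x\|\le(4+4+\sqrt2)B^{3/2}\rho$. $\square$

For the next two lemmas, fix an admissible sequence $x_0,\dots,x_K$ for (6) that satisfies (C1). Apply Lemma 1 to $s_k$, with $X=\{x_k\}$ for a one-point step and $X=\{x_0,\dots,x_k\}$ otherwise. Denote the resulting number by $h_k$; it may be negative. Define the clock by

$$\tau_0=0,\qquad\tau_{k+1}=\tau_k+\gamma h_k.$$

Let $N$ be the first index with $\tau_N\ge B/2$, or $N=K$ if there is no such index. A superscript $k$ denotes a coordinate of $x_k$.

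**Lemma 4.** For $k\le N$, we have $\tau_k>-3B$. If also $\tau_j<b$ for all $j<k$, then

$$w_b^k=\rho\tau_k,\qquad y_b^k=a\tau_k\mathbf 1, \tag{7}$$

and $U_b$ and $V_b$ reduce to their linear terms near $x_0,\dots,x_{k-1}$. Finally, if $f(x_K)-f^*<\delta B^2/16$, then $\tau_N\ge B/2$.

**Proof.** We use induction on $k$; the case $k=0$ is clear. Let $k<N$, and suppose that $\tau_j<b$ for all $j\le k$. By (7) and $-3B<\tau_k<b$, all penalties of block $b$ vanish near $x_k$. All variable arguments of $M$ in $V_b$ are less than $-q$, so $M$ also vanishes near $x_k$. The partial derivatives of $f$ in this block are therefore $-\gamma\rho$ and $-\gamma a$ near each of $x_0,\dots,x_k$. Lemma 1 gives (7) at $k+1$.

In particular, (7) holds at $k+1$ for all $b>B/2$. For these blocks, $U_b(w_b^{k+1})\ge-\delta\tau_{k+1}$. Condition (C1) and Lemma 3 give

$$0\ge f(x_{k+1})\ge-\tfrac B2\delta\tau_{k+1}-\delta B(B+3).$$

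Hence $\tau_{k+1}\ge-2B-6>-3B$, which completes the induction.

If $\tau_N<B/2$, then $N=K$. For each $b>3B/4$, we then have $U_b(w_b^K)\ge-\delta B/2$, whereas $\min U_b\le U_b(b\rho)\le-3\delta B/4$. There are $B/4$ such blocks and $f$ is separable, so $f(x_K)-f^*\ge\delta B^2/16$. $\square$

Suppose now that $\tau_N\ge B/2$. For $1\le b\le B/2$, let $k_b$ be the first index with $\tau_{k_b}\ge b$. We call an index $b\le B/2-4$ *costly* if one of the following occurs:

* **(W)** $w_{b+2}^k\ge(b+3)\rho$ for $k=k_{b+2}$.
* **(Y)** The links of $V_b$ sum to at least $m\rho^{p+1}$ at some $x_k$ with $k_b\le k<k_b+m$ and $k\le N$.

The next lemma is the central estimate.

**Lemma 5.** If $b\le B/2-4$ is not costly, then either $k_{b+4}-k_b\ge m$, or some step $s_k$ with $k_b\le k<k_{b+4}$ uses memory.

**Proof.** Suppose that neither conclusion holds. We first show that

$$y_{b,i}^k=a\tau_k\qquad\text{for }k_b\le k\le k_{b+4}\text{ and }i>k-k_b. \tag{8}$$

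For $k=k_b$, this is (7). Assume (8) up to some $k<k_{b+4}$, and let $i\ge k-k_b+2$. Since $y_{b,i-1}^k=y_{b,i}^k$, the argument of $M$ containing $y_{b,i}$ is smaller than the preceding one by $2q$. By Lemma 2, $M$ is locally independent of it. The links containing $y_{b,i}$ vanish near $x_k$, and so does the last penalty, because $|\tau_k|<3B$.

Thus $\partial f/\partial y_{b,i}=-\gamma a$ near $x_k$. The same holds near all earlier iterates, by the same argument and Lemma 4. Lemma 1 now gives (8) at $k+1$.

Since $k_{b+4}-k_b<m$, the identity (8) always applies to $i=m$. For $k_b\le k\le k_{b+4}$, define

$$P_k=\sum_{i=1}^m\big(y_{b,m}^k-y_{b,i}^k\big)=ma\tau_k-\sum_{i=1}^my_{b,i}^k.$$

As (Y) fails, Hölder's inequality gives

$$|P_k|\le m\sum_{i<m}|y_{b,i+1}^k-y_{b,i}^k|\le m(m+m\rho)\le\frac1{2\gamma}. \tag{9}$$

Next, suppose that $k_b\le k<k_{b+4}$ and $\tau_k\ge b+1$. The last argument of $M$ is at least $a-2qm=2q$, so $M$ is locally independent of its first argument, which is $0$. By property 1 of Lemma 2, its remaining partial derivatives sum to $1$. The links do not change when all coordinates of $y_b$ are shifted equally, and the last penalty vanishes near $x_k$. Hence

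$$\sum_{i=1}^m\frac{\partial f}{\partial y_{b,i}}=1-\gamma am\qquad\text{near }x_k.$$

The step $s_k$ is one-point, so Lemma 1 applies to this direction and yields

$$P_{k+1}-P_k=ma\gamma h_k+h_k(1-\gamma am)=\frac{\tau_{k+1}-\tau_k}\gamma. \tag{10}$$

Put $l=k_{b+2}$. Since (W) fails, (7) gives $b+2\le\tau_l<b+3$. We claim that

$$\tau_k-\tau_l=\gamma(P_k-P_l)\in[-1,1]\qquad\text{for }l\le k\le k_{b+4}.$$

This is clear for $k=l$. If it holds at $k<k_{b+4}$, then $\tau_k\ge b+1$, so (9) and (10) give it at $k+1$. At $k=k_{b+4}$, we obtain $\tau_k<b+4$, which is a contradiction. $\square$

We can now prove the main result. Define

$$\beta_p=\frac{(3p+3)(3p+4)}{2(3p+8)}=\frac{3p-1}2+\frac{10}{3p+8},$$

$$\alpha_p=\frac{(3p+1)(3p+4)}{2(3p+6)}=\frac{3p-1}2+\frac5{3p+6}.$$

Both numbers are strictly smaller than $(3p+1)/2$.

**Theorem 1.** Fix $p\ge1$ and one of the conditions (C1)–(C3). There are constants $c,Q_0>0$, depending only on $p$ and, for (C2), on $\sigma$, such that the following holds. For all $L_p,D,\epsilon>0$ with $Q\ge Q_0$, there are a dimension $n$ and a function $f$ that satisfies Assumptions 1–2 with $x_0=0$ and has this property.

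Let $x_0,\dots,x_K$ be any admissible sequence that satisfies the chosen condition and $f(x_K)-f^*\le\epsilon$. Let $K_{\rm mem}$ be the number of its steps that use memory. Then:

1. Under (C1), either $K\ge cQ^{1/\beta_p}/\ln Q$ or $K_{\rm mem}\ge cQ^{2/(3p+3)}$.
2. Under (C2), either $K\ge cQ^{1/\alpha_p}/\ln Q$ or $K_{\rm mem}\ge cQ^{2/(3p+1)}$.
3. Under (C3), $K\ge cQ^{2/(3p-1)}$.

**Proof.** We first work with (6) and a sequence satisfying $f(x_K)-f^*<\delta B^2/16$. In each case, we choose the parameters so that at most $B/32$ indices are costly.

*Condition (C1).* Let $B$ be the largest multiple of $32$ not exceeding $\sqrt\Lambda/3$. By Lemma 3, $E(x_k)\le4\delta B^2<\rho^{p+1}$ for all $k$. No index is costly.

*Condition (C2).* Let $B$ be the largest multiple of $32$ not exceeding $\sigma\Lambda/64$. Each penalty is the square of the nonnegative convex function $\chi_\nu=e_\nu^{(p+1)/2}$. Its first-order remainder from $x$ to $x'$ is at least

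$$\chi_\nu(x')^2-\chi_\nu(x)^2-2\chi_\nu(x)\big(\chi_\nu(x')-\chi_\nu(x)\big)=\big(\chi_\nu(x')-\chi_\nu(x)\big)^2.$$

This bound is symmetric in $x$ and $x'$, and the other terms of $f$ are convex. Summing (3) gives

$$\sum_{k<K}\sum_\nu\big(\chi_\nu(x_{k+1})-\chi_\nu(x_k)\big)^2\le\frac{2\delta B^2}\sigma. \tag{11}$$

In the event (W), one penalty rises from zero to at least $\rho^{p+1}$ in a single step. In the event (Y), the links of $V_b$ rise from zero to a total of at least $m\rho^{p+1}$ in fewer than $m$ steps. By the Cauchy–Schwarz inequality, either event contributes at least $\rho^{p+1}$ to the left side of (11). Different indices $b$ involve different penalties. Hence at most $2B^2/(\sigma\Lambda)\le B/32$ indices are costly.

*Condition (C3).* Take $m=1$, and let $B$ be any positive multiple of $32$. There are no links, so (Y) cannot occur. By (4),

$$\sum_k\|g_{k+1}-g_k\|^2\le\|g_0\|^2=2B\gamma^2\rho^2=B/8.$$

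In the event (W), the derivative $\partial f/\partial w_{b+2}$ changes by at least $(p+1)\rho^p\ge2$ in one step. Again, at most $B/32$ indices are costly.

Now consider the $B/8-1$ indices $b=4,8,\dots,B/2-4$. At least $B/16$ of them are not costly, and their intervals $[k_b,k_{b+4})$ are disjoint. Lemma 5 gives

$$K\ge mB/32\qquad\text{or}\qquad K_{\rm mem}\ge B/32. \tag{12}$$

It remains to rescale. Let $L_0$ be the Lipschitz constant from Lemma 3, and let $D_0=20B^{3/2}\rho$. The function

$$\tilde f(x)=\frac{L_p}{L_0}\Big(\frac D{D_0}\Big)^{p+1}f\Big(\frac{D_0}Dx\Big)$$

satisfies Assumptions 1–2. This scaling preserves Definition 1 and (C1)–(C3). It turns the threshold $\delta B^2/16$ into $L_pD^{p+1}/T$, where

$$T=16\cdot20^{p+1}L_0\,B^{(3p-1)/2}\Lambda.$$

Thus (12) applies whenever $T<Q$.

In the first two cases, $\Lambda\asymp q^pm^{(3p+4)/2}$. In particular, $\Lambda\ge m^{7/2}$, so the requirement $B^2\ge m^3$ holds for large $m$. Choose the largest $m$ with $T<Q$. Consecutive values of $T$ have a bounded ratio, so $T\asymp Q$. Since $q=O(\ln Q)$, we also have $m\ge c'\Lambda^{2/(3p+4)}/\ln Q$ for a constant $c'>0$.

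Under (C1), $\Lambda\asymp B^2$. Therefore $B\asymp Q^{2/(3p+3)}$ and $mB\ge c''Q^{1/\beta_p}/\ln Q$. Under (C2), $\Lambda\asymp B$. Therefore $B\asymp Q^{2/(3p+1)}$ and $mB\ge c''Q^{1/\alpha_p}/\ln Q$.

Under (C3), $\Lambda$ is a constant, and the largest $B$ with $T<Q$ satisfies $B\asymp Q^{2/(3p-1)}$. Both alternatives in (12) then give $K\ge B/32$. $\square$

**Corollary 1.** For every sufficiently large $k$, there is a function satisfying Assumptions 1–2, in a dimension depending on $k$, on which every one-point sequence satisfying (C2) has

$$f(x_k)-f^*\ge\frac{c\,L_pD^{p+1}}{(k\ln k)^{\alpha_p}}.$$

Here $c>0$ depends only on $p$ and $\sigma$. The same statement holds for (C1), with $\beta_p$ in place of $\alpha_p$.

**Proof.** Apply Theorem 1 with $K_{\rm mem}=0$ and $Q=(Ck\ln k)^{\alpha_p}$, or $Q=(Ck\ln k)^{\beta_p}$, for a sufficiently large constant $C$. $\square$

We turn to the upper bounds. Both follow from one estimate on the part of a gradient that the derivatives at another point do not span.

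**Lemma 6.** Suppose that Assumption 1 holds. For $x,y\in\mathbb R^n$, let $v$ be the component of $\nabla f(y)$ orthogonal to $\mathcal T(x)$. Then

$$R(y,x)\ge\tfrac12L_p^{-1/p}\|v\|^{(p+1)/p}.$$

**Proof.** We may assume that $v\ne0$. Let $u$ be the positive multiple of $v$ with $\|u\|=(\|v\|/L_p)^{1/p}$. Since $u\perp\mathcal T(x)$, we have $\nabla^jf(x)[u]^j=0$ for $1\le j\le p$. Convexity and Taylor's formula give

$$f(y)+\langle\nabla f(y),x+u-y\rangle\le f(x+u)\le f(x)+\tfrac12L_p\|u\|^{p+1}.$$

Hence $R(y,x)\ge\|v\|\|u\|-\frac12L_p\|u\|^{p+1}$, which is the assertion. $\square$

**Theorem 2.** Under Assumptions 1–2, Algorithm 1 is well defined and generates a one-point sequence satisfying (C1)–(C3). It reaches $f(x_k)-f^*\le\epsilon$ within

$$O\Big(Q^{2/(3p-1)}+\ln\big(2+\|g_0\|D/\epsilon\big)\Big)$$

steps, with a constant depending only on $p$.

**Proof.** Fix $k$ and $\mu\ge\lambda_k$. Write $s=x(\mu)-x_k$ and $g^+=\nabla f(x(\mu))$. Optimality gives $g^+=-\mu s+v$ with $v\perp\mathcal T(x_k)$. Since $g_k\in\mathcal T(x_k)$,

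$$\langle g^+,g_k-g^+\rangle=\mu\langle g^+-g_k,s\rangle-\|v\|^2\ge\lambda_kR(x(\mu),x_k)-\|v\|^2.$$

If the test in step 3 fails, then $v\ne0$, and Lemma 6 gives $L_p\|v\|^{p-1}>(\lambda_k/2)^p$. For $p=1$ this is impossible, because $\lambda_k=2L_p$. For $p\ge2$, it is equivalent to

$$\|v\|^2>\|g_k\|^2/J_k. \tag{13}$$

The point $x(\mu)$ depends continuously on $\mu$, and $v\to0$ as $\mu\to\infty$. Thus $\mu_k$ exists. The accepted step satisfies (4) and $\langle g_{k+1},s_k\rangle=-\mu_k\|s_k\|^2$, which proves (C1)–(C3).

By (4), the gradient norms are nonincreasing. Consider the steps for which both $\|g_k\|$ and $\|g_{k+1}\|$ lie in $(G/2,G]$. For these steps, $J_k\le J:=(2L_pD^p/G)^{2/(3p-1)}$.

If $\mu_k>\lambda_k$, let $\mu$ increase to $\mu_k$ in (13). Since $\|g_{k+1}-g_k\|\ge\|v\|$, inequality (4) gives $\|g_{k+1}\|^2\le(1-1/J)\|g_k\|^2$. There are at most $J\ln4$ such steps.

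If $\mu_k=\lambda_k$, then

$$\|g_{k+1}\|^2\le\langle g_{k+1},g_k\rangle\le\lambda_k\|s_k\|\|g_k\|,$$

so $\lambda_k\|s_k\|\ge\|g_k\|/4$. By convexity,

$$f(x_k)-f(x_{k+1})\ge\lambda_k\|s_k\|^2\ge\frac{\|g_k\|^2}{16\lambda_k}\ge\frac{GD}{64J}.$$

Since $f(x_k)-f^*\le GD$ in this range, there are at most $64J$ such steps.

One further step leaves the range. Summing over $G=2^j\epsilon/D$, $j\ge1$, up to the range containing $\|g_0\|$, bounds the number of steps until $\|g_k\|\le\epsilon/D$. At that point, $f(x_k)-f^*\le\epsilon$. $\square$

The exponent $(3p-1)/2$ also occurs as the optimal exponent for monotone inclusions, where it is obtained by anchoring and extrapolation [24,25].

The last theorem shows that the loss under (C1) and (C2) comes from the lack of memory, and not from descent itself. For $p=1$, the method below is the classical greedy subspace method [23,26].

**Theorem 3.** Suppose that Assumptions 1–2 hold. Let $x_{k+1}$ minimize $f$ over $x_0+\mathcal T(x_0)+\dots+\mathcal T(x_k)$. This sequence is admissible, satisfies (C2), and reaches $f(x_k)-f^*\le\epsilon$ within

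$$O\Big(Q^{2/(3p+1)}+\ln\big(2+(f(x_0)-f^*)/\epsilon\big)\Big)$$

steps, with a constant depending only on $p$.

**Proof.** The gradient $g_{k+1}$ is orthogonal to $\mathcal T(x_0)+\dots+\mathcal T(x_k)$. Hence $\langle g_{k+1},s_k\rangle=0$, and the gradients are pairwise orthogonal. Put $\Delta_k=f(x_k)-f^*$, so that $\Delta_k\le\langle g_k,x_0-x^*\rangle$. Lemma 6 and Bessel's inequality give

$$\Delta_k-\Delta_{k+1}\ge\tfrac12L_p^{-1/p}\|g_{k+1}\|^{(p+1)/p},\qquad\sum_{k:\,g_k\ne0}\frac{\Delta_k^2}{\|g_k\|^2}\le D^2.$$

Suppose that $r\ge1$ steps have both $\Delta_k$ and $\Delta_{k+1}$ in $(\Delta/2,\Delta]$. At least half of them decrease $f$ by at most $\Delta/r$. Applying the two inequalities to these steps yields

$$\frac{r\Delta^2}8\le D^2L_p^{2/(p+1)}\Big(\frac{2\Delta}r\Big)^{2p/(p+1)}.$$

Therefore $r\le32(L_pD^{p+1}/\Delta)^{2/(3p+1)}$. Add one step for leaving each range, and sum over $\Delta=2^j\epsilon$, $j\ge1$, up to the range containing $\Delta_0$. $\square$

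## 4. Comparison with Existing Methods

Table 1 collects the exponents. An entry $r$ stands for the rate $k^{-r}$, with logarithmic terms omitted.

**Table 1.** Dimension-free convergence exponents under Assumptions 1–2.

| Class | $p=1$ | $p=2$ | $p=3$ | General $p$ |
|---|---|---|---|---|
| Standard guarantee without acceleration [1–5] | $1$ | $2$ | $3$ | $p$ |
| Algorithm 1; best possible under (C3) | $1$ | $5/2$ | $4$ | $(3p-1)/2$ |
| Upper limit for one-point methods under (C2) | $14/9$ | $35/12$ | $13/3$ | $\alpha_p$ |
| Upper limit for one-point methods under (C1) | $21/11$ | $45/14$ | $78/17$ | $\beta_p$ |
| Optimal methods [9,10]; Theorem 3 | $2$ | $7/2$ | $5$ | $(3p+1)/2$ |

For $p=3$, no choice of $\lambda_k$ in (2), with or without an additional stepsize, can guarantee both (C1) and the dimension-free rate $O(k^{-5})$. Part 2 of Theorem 1 says more. Any admissible sequence that satisfies (C2) and solves the hard problem in $O(Q^{1/5})$ steps must use memory in a constant fraction of those steps.

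For $p=2$, we have $\alpha_2<3$. Thus regularized Newton methods satisfying (C2) cannot even match Nesterov's accelerated cubic method [7]. This includes methods that accept the step $s_k=-(\nabla^2f(x_k)+\lambda_kI)^{-1}g_k$ by the usual trust-region or cubic ratio test. Their predicted decrease is at least $-\frac12\langle g_k,s_k\rangle$, so the ratio test implies the Armijo condition.

For $p=1$, Corollary 1 rules out Nesterov's rate for gradient descent with any line search that stays in the initial level set.

Finally, we explain why the $O(k^{-5})$ statement in [14, Theorem 2] fails. It takes $\lambda_k=c_2\|g_k\|^{4/5}$. For small gradients, this violates condition (13) of that paper, on which its descent inequality depends.

To see the effect, choose a smooth even convex function $\phi$ with $|\phi^{(4)}|\le L_3$ and $\phi'(t)=1$ for $t\ge t_0$. For $g>0$, the function $f(x)=g^{4/3}\phi(x/g^{1/3})$ satisfies Assumption 1 with the same constant $L_3$. Where $|x|>t_0g^{1/3}$, the step (2) has length $g^{1/5}/c_2$. For small $g$, the point $x_0=g^{1/5}/(2c_2)$ lies in this region, and the iterates alternate between $x_0$ and $-x_0$.

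## 5. Results

For convex functions with a Lipschitz continuous $p$th derivative, one-point methods that stay in the initial level set miss the optimal dimension-free rate by a power of $k$. This holds for every order and every way of choosing the parameters. With exact subspace searches, the best one-point exponent lies between $(3p-1)/2$ and $(3p-1)/2+O(1/p)$, while memory raises it to $(3p+1)/2$. Under the gradient condition (C3), the exponent is exactly $(3p-1)/2$.

We have not determined the exact exponent under (C1) or (C2). For third-order methods under (C2), it lies between $4$ and $13/3$. The upper bounds count subspace searches, which may be expensive, and are not bounds on oracle calls. The lower bounds do not cover sequences that leave the initial level set, or methods that form search directions from derivatives at additional trial points.
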